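# A Short Proof of a Local Convergence Theorem for the Power Iteration in Parametric Non-Symmetric Elliptic Problems

Claude

*Autonomous unpublished manuscript*

We revisit a theorem of Chacón Rebollo, Gómez Mármol and Sánchez Muñoz on two power iterations that compute rank-one modes of parametric elliptic problems. It asserts local linear convergence when the parametric factors of the iterates are bounded below in norm and an explicit rate $\Delta$ is less than one. We show that the lower bound forces $\Delta\ge 12$, so the published statement is true but empty. Without using this fact, we then give one short proof, for both iterations, of the same error estimates with a smaller rate $\Delta_*$, under the same lower bound and the condition $\Delta_*<1$. This condition can be met. It requires a solution close to rank one and symmetrized norms close to a fixed multiple of the reference norm. The limit is a locally unique fixed point. It satisfies the optimality conditions for the full iteration, but need not do so for the simplified one.

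**Keywords: low-rank tensor approximations, non-symmetric problems, power iteration, alternating least squares, contraction**

## 1 INTRODUCTION

This note concerns the computation of the modes in a low-rank expansion of the solution of a parametric elliptic problem. Each mode is the product of a function of the parameter and a vector, and the power iteration (PI) updates the two factors in turn.

For symmetric problems, the existence of optimal modes and the convergence of the expansion are proved in [2], and the PI algorithm is studied in [3]. The paper [1] treats non-symmetric problems by symmetrization. It obtains existence and convergence of the expansion from [2]. Its own main result, Theorem 6.1, concerns the linear convergence of a full and a simplified PI algorithm. The proof handles the two algorithms separately. It estimates a difference of quotients, the difference of their squares and the size of the unnormalized iterate, and it takes the limit as given. We know of no other proof.

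Related analyses exist for matrices. In [4], alternating minimization under a restricted isometry condition is treated as a perturbed power method. In [5], each half-step is viewed as a correction on a moving subspace, and its derivative is split into a projection term and a curvature term. Our first half-step follows these ideas: it separates the effect of the residual from the defect of isometry. Subtracting two Galerkin equations and then normalizing, as we do in the second half-step, is already done in [1]. No result of these papers is used in our proofs.

Our starting point is Pythagoras' identity for the residual. It shows at once that the hypotheses of [1, Theorem 6.1] are incompatible, which proves that theorem as printed. Since this says nothing about the algorithms, we also prove its error estimates with a smaller rate $\Delta_*$, assuming the same lower bound on the iterates and $\Delta_*<1$. One contraction lemma covers both algorithms and also produces the limit. In this non-empty version, uniqueness is local, and the limit of the simplified algorithm is a fixed point of that algorithm, not necessarily a solution of the optimality conditions. Both qualifications are unavoidable.

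We fix the setting in **Section 2**, and recall the algorithms and the theorem of [1] in **Section 3**. The proofs are in **Section 4**. Two explicit examples show that the new hypothesis can be met and where the result stops (**Section 5**).

## 2 PARAMETRIC NON-SYMMETRIC ELLIPTIC PROBLEMS

Let $(\Gamma,\mu)$ be a $\sigma$-finite measure space and $H$ a real separable Hilbert space, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $B(y,r)$ for the closed ball in $H$, and $\|\cdot\|_\mu$ for the norms of both $L^2_\mu(\Gamma)$ and $L^2_\mu(\Gamma;H)$. All families of forms are measurable in $\gamma\in\Gamma$, and pointwise statements hold $\mu$-a.e.

Let $a(\cdot,\cdot;\gamma)$ be bilinear forms on $H$ with continuity constant $\beta$ and coercivity constant $\alpha>0$, both independent of $\gamma$. Given $f\in L^2_\mu(\Gamma;H')$, let $u\in L^2_\mu(\Gamma;H)$ solve
$$a(u(\gamma),v;\gamma)=\langle f(\gamma),v\rangle\qquad\forall v\in H.$$

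To symmetrize the problem, choose inner products $(\cdot,\cdot)_\gamma$ whose norms are uniformly equivalent to $\|\cdot\|$, and define $A_\gamma$ by $(A_\gamma v,z)_\gamma=a(v,z;\gamma)$. By continuity and coercivity, there are constants $0<\tilde\alpha\le\tilde\beta$ with
$$\tilde\alpha\|v\|\le\|A_\gamma v\|_\gamma\le\tilde\beta\|v\|.$$
Any such constants may be used, including those of [1]. Set $k=\tilde\beta/\tilde\alpha\ge1$ and
$$b(v,z)=\tilde\alpha^{-2}a(v,A_\gamma z;\gamma)=\tilde\alpha^{-2}(A_\gamma v,A_\gamma z)_\gamma .$$
From now on we omit $\gamma$ and $d\mu(\gamma)$. For each parameter value, $b$ is an inner product and
$$\|v\|^2\le b(v,v)\le k^2\|v\|^2. \tag{1}$$

## 3 COMPUTATION OF RANK-ONE MODES

### 3.1 The Power Iteration Algorithms

The parametric factor attached to a nonzero $x\in H$ is
$$\varphi(x)=\frac{\langle f,A_\gamma x\rangle}{a(x,A_\gamma x)}=\frac{b(u,x)}{b(x,x)} .$$
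Thus $\varphi(x)x$ is the $b$-orthogonal projection of $u$ on $\mathbb Rx$, and $|\varphi(x)|\le k\|u\|/\|x\|$. The optimality conditions for a mode $\varphi(w)w$, problem (35) of [1], read
$$\int_\Gamma\varphi(w)\,b\big(u-\varphi(w)w,\,v\big)=0\qquad\forall v\in H. \tag{2}$$

The two algorithms differ only in the choice of a form $c$:

- the **full method**, (37) of [1], has $c=b$ and $\lambda=k^2$;
- the **simplified method**, (41) of [1], has $c=a/\alpha$ and $\lambda=\beta/\alpha$.

In both cases $\lambda\ge1$ and
$$c(v,v)\ge\|v\|^2,\qquad |c(v,z)|\le\lambda\|v\|\,\|z\|. \tag{3}$$
If $\|\varphi(x)\|_\mu>0$, the Lax–Milgram theorem gives a unique $S(x)\in H$ such that
$$\int_\Gamma\varphi(x)\,c\big(u-\varphi(x)S(x),\,v\big)=0\qquad\forall v\in H. \tag{4}$$
If moreover $S(x)\ne0$, put $G(x)=S(x)/\|S(x)\|$. The PI algorithm is
$$w^{n+1}=G(w^n).$$
For $t>0$ we have $\varphi(tx)=\varphi(x)/t$, hence $S(tx)=tS(x)$ and $G(tx)=G(x)$.

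### 3.2 The Convergence Statement

The standing hypothesis of [1] is that, for some $\varepsilon>0$,
$$\|\varphi(w^n)\|_\mu\ge\varepsilon\qquad\text{for all } n\ge 0. \tag{5}$$
Put $s=\|u\|_\mu/\varepsilon$ and, for $r\in(0,1)$,
$$\theta=\frac{2-r}{1-r},\qquad \delta(r,s)=2\lambda k^2\,(1+\theta k^2)\,(1+\theta\lambda k^2s)\,s^2 .$$

**Theorem 3.1** ([1, Theorem 6.1]) *Suppose that (5) holds and that $\Delta=\delta(r,s)<1$ for some $r\in(0,1)$. Then (2) has a unique solution $w$ of norm one. If $w^0\in B(w,r)$, the iterates of either method remain in $B(w,r)$ and satisfy, for all $n\ge0$,*
$$\|w-w^{n+1}\|\le\Delta\|w-w^n\|,\qquad\|w-w^n\|\le\Delta^n\|w-w^0\|. \tag{6}$$

## 4 CONVERGENCE OF THE POWER ITERATION ALGORITHMS

### 4.1 A Bound for the Residual

Under (5), all the iterates with $n\ge1$ belong to
$$K=\{y\in H:\ \|y\|=1,\ \|\varphi(y)\|_\mu\ge\varepsilon\}.$$
This set is closed, by dominated convergence and the bound $|\varphi(y)|\le k\|u\|$.

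**Lemma 1** *Let $y\in K$, $\psi=\varphi(y)$ and $\rho=u-\psi y$. Then $ks\ge1$ and*
$$\|\rho\|_\mu^2\le\int_\Gamma b(\rho,\rho)\le\sigma^2\|\psi\|_\mu^2,\qquad\text{where }\sigma=\sqrt{k^2s^2-1}. \tag{7}$$

**Proof** Since $b(\rho,y)=0$, we have $b(\rho,\rho)+\psi^2b(y,y)=b(u,u)$. Integrating and using (1) gives
$$\int_\Gamma b(\rho,\rho)+\|\psi\|_\mu^2\le k^2\|u\|_\mu^2\le k^2s^2\|\psi\|_\mu^2 .\qquad\square$$

**Proof of Theorem 3.1 as printed** Lemma 1 with $y=w^1$ gives $ks\ge1$. As $\theta>2$ and $k,\lambda\ge1$,
$$\delta(r,s)\ge2\lambda k^2\cdot\theta k^2\cdot3\cdot s^2\ge6\lambda\theta k^3s\ge12. \tag{8}$$
The two hypotheses therefore never hold together, and the statement is vacuously true. $\square$

### 4.2 Linear Convergence With a Smaller Rate

We now prove a version that has content. For $ks\ge1$ and $r\in(0,1)$, define
$$\delta_*(r,s)=5\lambda\,\frac{k\sigma+k^2-1}{1-r^2}.$$

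**Theorem 4.1** *Fix either method. Suppose that one sequence of its iterates satisfies (5), and that $\Delta_*=\delta_*(r,s)<1$ for some $r\in[1/2,1)$. Then this sequence converges to a unit vector $w$ with the following properties.*

*(i) The vector $w$ is the only fixed point of $G$ in $B(w,r)$. For the full method, it is the only solution of (2) of norm one in that ball.*

*(ii) For every $w^0\in B(w,r)$, the iterates are well defined, remain in $B(w,r)$, and satisfy (6) with $\Delta_*$ in place of $\Delta$.*

The proof rests on the next lemma. We use the elementary inequality
$$\Big\|\frac p{\|p\|}-\frac q{\|q\|}\Big\|\le\frac{2\|p-q\|}{\|q\|}\qquad(p,q\ne0), \tag{9}$$
which follows by inserting $p/\|q\|$.

**Lemma 2** *Let $y\in K$ and $\Delta_*=\delta_*(r,s)<1$. Then $G$ is defined on $B(y,r)$, $\|G(y)-y\|\le2/5$, and*
$$\|G(x)-G(y)\|\le\Delta_*\|x-y\|\qquad\forall x\in B(y,r).$$

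**Proof** Keep the notation of Lemma 1. Write $\Delta_*=5\lambda\xi$, so that $\sigma\le\xi\le\lambda\xi<1/5$ and $\lambda\sigma<1/5$.

*The image of $y$.* Let $q=S(y)$. By (4),
$$\int_\Gamma\psi^2c(q-y,v)=\int_\Gamma\psi\,c(\rho,v).$$
Taking $v=q-y$ and using (3) and (7), we get $\|q-y\|\le\lambda\sigma<1/5$. Hence $\|G(y)-y\|\le2/5$ by (9). Since $u-\psi q=\rho-\psi(q-y)$, we also have
$$\|q\|\ge\tfrac45,\qquad\|u-\psi q\|_\mu\le\tfrac25\|\psi\|_\mu. \tag{10}$$

*First half-step.* Let $x\in B(y,r)$ and $d=\|x-y\|<1$, so that $(x,y)>0$. The orthogonal projection $z$ of $y$ on $\mathbb Rx$ is a positive multiple of $x$, so it suffices to study $G(z)$. The vector $h=z-y$ satisfies
$$(h,z)=0,\qquad\|h\|\le d,\qquad1-r^2\le\|z\|^2\le1 .$$
Let $\phi=\varphi(z)$. As $b(\rho,y)=0$,
$$(\phi-\psi)\,b(z,z)=b(\rho-\psi h,z)=b(\rho,h)-\psi\,b(h,z).$$
By (1), the symmetric form $b-(\cdot,\cdot)$ is nonnegative and has norm at most $k^2-1$. Since $(h,z)=0$, this gives $|b(h,z)|\le(k^2-1)d$. Also $|b(\rho,h)|\le kd\,b(\rho,\rho)^{1/2}$ and $b(z,z)\ge1-r^2$. Therefore (7) yields
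$$\|\phi-\psi\|_\mu\le\xi d\,\|\psi\|_\mu,\qquad\text{and so}\qquad\|\phi\|_\mu\ge\tfrac45\|\psi\|_\mu>0. \tag{11}$$

*Second half-step.* Let $p=S(z)$. Subtracting the equations (4) for $z$ and $y$ gives
$$\int_\Gamma\phi^2c(p-q,v)=\int_\Gamma(\phi-\psi)\,c(u-\psi q-\phi q,\,v).$$
By (10) and (11), $\|u-\psi q\|_\mu\le\|\phi\|_\mu\|q\|$. Taking $v=p-q$ and using (3), we obtain
$$\|p-q\|\le2\lambda\,\frac{\|\phi-\psi\|_\mu}{\|\phi\|_\mu}\,\|q\|\le\tfrac12\Delta_*d\,\|q\|.$$
In particular $p\ne0$, and (9) concludes the proof. $\square$

**Proof of Theorem 4.1** For $n\ge1$, apply Lemma 2 with $y=w^n\in K$. It gives $\|w^{n+1}-w^n\|\le2/5<r$, and then
$$\|w^{n+2}-w^{n+1}\|\le\Delta_*\|w^{n+1}-w^n\|.$$
The sequence is thus Cauchy, with a limit $w\in K$. By Lemma 2 with $y=w$, the map $G$ is continuous at $w$, so $G(w)=w$ and
$$\|G(x)-w\|\le\Delta_*\|x-w\|\qquad\forall x\in B(w,r).$$
This proves (ii) and the uniqueness of the fixed point.

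For the full method, write $S(w)=tw$ and take $v=w$ in (4). We find $(1-t)\int_\Gamma\varphi(w)^2b(w,w)=0$, so $t=1$ and $w$ solves (2). Conversely, $G$ is defined at any unit solution $x\in B(w,r)$ of (2), and (2) says that $S(x)=x$. Hence $x=w$. $\square$

### 4.3 Comparison of the Two Statements

**Proposition 1** *Let $ks\ge1$, $r\in(0,1)$ and $R=\max\{r,1/2\}$. Then $\delta_*(R,s)<\delta(r,s)$.*

**Proof** Considering $r\le1/2$ and $r\ge1/2$ separately, we see that $1/(1-R^2)\le2\theta/3$. Moreover,
$$k\sigma+k^2-1\le k^2(\sigma+1)\le k^2\sqrt{2(\sigma^2+1)}\le\tfrac32k^3s .$$
Hence $\delta_*(R,s)\le5\lambda\theta k^3s$, whereas $\delta(r,s)\ge6\lambda\theta k^3s$ by the second inequality in (8). $\square$

So Theorem 4.1, applied with radius $R$, gives the invariance of $B(w,r)$ and both estimates (6) for both methods, under a weaker hypothesis and with a better rate. This deduction does not use the emptiness of Theorem 3.1.

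**Remark 1** Two clauses of Theorem 3.1, read literally, hold only because it is empty.

First, $-w$ solves (2) whenever $w$ does, so uniqueness cannot be global. The argument in [1] also addresses only uniqueness in the ball.

Second, the limit of the simplified method need not solve (2), as Test 1 below shows. Equation (62) of [1] tacitly assumes that the solution $w$ of (2) is also fixed by the simplified method. If that is so, with $w\in K$ and $\Delta_*<1$, then Lemma 2 gives convergence to this same $w$ from any point of $B(w,r)$.

**Remark 2** The condition $\Delta_*<1$ asks that $\lambda\sigma$ and $\lambda(k^2-1)$ be small. By (7), $\sigma$ bounds the relative residual, so $u$ must be close to rank one. If $u=\psi y\neq0$ with $\|y\|=1$, the constant sequence $y$ satisfies (5) with $s=1$. For a given $\beta/\alpha$, the condition then holds whenever $k$ is close enough to one.

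The value $k=1$ is obtained with the targeted-norm symmetrization of [1]. In that case the full method is the classical power method for the operator $x\mapsto\int_\Gamma(u,x)u$, for which sharper spectral estimates are well known. For later modes, all the statements apply with $u$ replaced by the current error.

## 5 ANALYTICAL TESTS

Let $H=\mathbb R^2$, with canonical basis $e_1,e_2$, and let $\Gamma=\{-1,1\}$ carry two masses $1/2$. We write $a(v,z;\gamma)=(M_\gamma v,z)$ and define $f$ from $u$. As in [1, Section 3], the form $b$ can be prescribed: define $A_\gamma$ by $a(v,A_\gamma z;\gamma)=b(v,z)$ and set $(v,z)_\gamma=b(A_\gamma^{-1}v,A_\gamma^{-1}z)$. The *slope* of a positive multiple of $(1,t)$ is $t$.

**Test 1.** Take
$$b=(\cdot,\cdot),\qquad M_\gamma=\operatorname{diag}(1,1+\gamma/3),\qquad u=(1,\gamma\tau),\qquad0<\tau\le1/20.$$
Then $k=1$ and $\lambda\le2$. For a vector of slope $t$, the factor $\varphi$ is proportional to $1+\gamma\tau t$. By (4), the full and simplified methods map $t$ respectively to
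$$\tau^2t\qquad\text{and}\qquad\tau\Big(\frac13+\tau t\Big)\frac{1+\tau^2t^2}{1+\tau^2t^2+\frac23\tau t}.$$
Both maps send $[0,\tau]$ into itself. A unit vector with slope in this interval has
$$\|\varphi\|_\mu^2=\frac{1+\tau^2t^2}{1+t^2}\ge\frac1{1+\tau^2}.$$
Starting from $e_1$, hypothesis (5) therefore holds with $s=1+\tau^2$, and $\delta_*(1/2,s)\le19\tau<1$. Theorem 4.1 applies to both methods.

The unit solutions of (2) are the unit eigenvectors $\pm e_1,\pm e_2$ of $\operatorname{diag}(1,\tau^2)$. The limit for the full method is $e_1$. The second map is positive on $[0,\tau]$, so the limit for the simplified method has slope in $(0,\tau]$ and does not solve (2).

**Test 2.** Take $u=e_1$ and $M_\gamma=I+\nu\gamma J$, where $J$ is the rotation through $\pi/2$. Let $b$ have matrix $\begin{pmatrix}2&\gamma\\ \gamma&2\end{pmatrix}$, so that $k^2=3$. For $x=(1,t)$ we have $\varphi(x)=1-\gamma t/2+O(t^2)$, and the simplified method gives
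$$S(x)=(I-\nu tJ)^{-1}\big(e_1-\tfrac12\nu te_2\big)+O(t^2)=e_1+\tfrac12\nu te_2+O(t^2).$$
For $\nu>2$ the exact mode $e_1$ is a repelling fixed point, although $u$ has rank one. Multiplying $f$ by a nonzero constant leaves $G$ unchanged. Thus neither small data nor a small residual suffices for the simplified method, and some restriction on the forms is needed.

## 6 CONCLUSION

The convergence theorem of [1] holds as printed because its hypotheses are incompatible. Its error estimates hold in a non-empty form, under (5) and $\delta_*(r,s)<1$. Their proof needs only Pythagoras' identity and one identity for each half-step, and it treats both algorithms together. The limit is locally unique, and for the full method it satisfies the optimality conditions. We have not optimized the constants, and Theorem 4.1 makes no claim for solutions far from rank one or for $k$ far from one.

## REFERENCES

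1. Chacón Rebollo T, Gómez Mármol M, Sánchez Muñoz I. Low-Rank Approximations for Parametric Non-Symmetric Elliptic Problems. *Front Phys* (2022) 10:869681. doi:10.3389/fphy.2022.869681
2. Azaïez M, Ben Belgacem F, Casado-Díaz J, Chacón Rebollo T, Murat F. A New Algorithm of Proper Generalized Decomposition for Parametric Symmetric Elliptic Problems. *SIAM J Math Anal* (2018) 50(5):5426–45. doi:10.1137/17M1137164
3. Azaïez M, Chacón Rebollo T, Gómez Mármol M. On the Computation of Proper Generalized Decomposition Modes of Parametric Elliptic Problems. *SeMA J* (2020) 77:59–72. doi:10.1007/s40324-019-00198-7
4. Jain P, Netrapalli P, Sanghavi S. Low-rank Matrix Completion using Alternating Minimization. arXiv:1212.0467 (2012).
5. Oseledets IV, Rakhuba MV, Uschmajew A. Alternating Least Squares as Moving Subspace Correction. arXiv:1709.07286 (2017).
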